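# Deduplication without Computing the Join

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the deduplication language Dedupalog, queries define the pairs of references that should be merged or kept apart. A database of size $N$ can define about $N^2$ such pairs, and the original algorithm begins by listing them. We show that this step can be avoided. For one entity type and soft rules with positive heads and acyclic bodies, we give a randomized $\tilde O(N)$-time reduction to explicit instances of logarithmic degree that loses only a factor $1+\varepsilon$. In particular, correlation clustering of a graph defined by an acyclic conjunctive query has a $(1.485+\varepsilon)$-approximation in time $\tilde O(N)$. Yet under the Strong Exponential Time Hypothesis, estimating the optimal cost within any factor can need time $N^{2-o(1)}$. Under a further acyclicity condition on cannot-link rules, we obtain in time $\tilde O(N)$ a constant factor with must-link and cannot-link rules, and a polylogarithmic factor when non-recursive foreign keys connect several entity types. For a natural class of self-join-free programs, our acyclicity conditions are necessary under standard hypotheses on query evaluation.**

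## I. Introduction

Deduplication partitions references according to the entities they denote. In Dedupalog, introduced by Arasu, Ré and Suciu [1], the user states the evidence as rules, such as *"references that carry similar names are probably duplicates"*. The system seeks a partition that obeys the hard rules and violates few soft ones. With one soft rule, this is correlation clustering [2] on the graph that the rule defines.

The purpose of the language is to combine quality guarantees with scale. Its algorithm stores the pairs that a similarity rule produces, and this can be far larger than the database. A name shared by $k$ references occupies $k$ tuples and produces $\binom k2$ pairs. When references carry several names, the resulting cliques overlap and cannot simply be contracted.

Sublinear-time clustering algorithms [4], [5], [6] do not apply as they stand, because they assume cheap access to the graph. For a query-defined graph that access is the difficulty. If the rule joins three tables in a path, testing a given list of $n$ pairs for adjacency is as hard as detecting a triangle.

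We ask whether clustering can be as fast as reading the *database*, and how much quality this costs. For positive soft rules with acyclic bodies, it costs only a factor $1+\varepsilon$. The algorithm looks at the graph through polylogarithmically many semijoins. It clusters a sparse sample with any algorithm for explicit graphs, and then gradually transfers that solution to all references.

**Contributions and Outline**

- In Sec. II, we define the model and a primitive, the *probe*, that takes near-linear time on acyclic bodies.
- In Sec. III, we prove the main result. For one entity type and positive soft rules, polylogarithmically many probes turn any $\alpha$-approximation for explicit graphs into a $(1+\varepsilon)\alpha$-approximation.
- In Sec. IV, we add hard rules, subject to acyclicity conditions. The factor is constant for one entity type and $O(\log^5 n)$ with non-recursive foreign keys.
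- In Sec. V, we prove conditional lower bounds, including a dichotomy for a class of self-join-free programs.

Sec. VI covers related work and Sec. VII concludes.

## II. Motivation and Formal Model

### A. Syntax and Semantics

The program is fixed. The database has size $N$ and lists $n\le N$ references, each named by one identifier. The notation $\tilde O$ hides polylogarithmic factors. In running times, probe counts and degree bounds, constants may depend on the program and on $\varepsilon$.

A *body* $B(x,y)$ is a conjunctive query over the input tables, or a union of such queries. It defines a graph in which distinct references $u,v$ are adjacent if $B(u,v)$ or $B(v,u)$ holds. We use the following rules of [1].

| Rule | Meaning |
|---|---|
| `R*(x,y) <-> B` (soft-complete) | Pay 1 per edge split and per non-edge merged |
| `R*(x,y) <- B` (positive soft-incomplete) | Pay 1 per edge split |
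| `¬R*(x,y) <- B` (negative soft-incomplete) | Pay 1 per edge merged |
| `R*(x,y) <= B` (must-link) | No edge may be split |
| `¬R*(x,y) <= B` (cannot-link) | No edge may be merged |

Every entity type has at least one soft-complete rule. A *foreign-key rule* comes with a total function $f$ from the references of one type to those of another. It requires $f(u)$ and $f(v)$ to be merged whenever $u$ and $v$ are. These are the only rules in which we let one clustering depend on another.

*Definition 2.1:* A clustering is *valid* if it obeys all hard rules, and OPT is the least cost of a valid clustering. A randomized algorithm is a *$c$-approximation* if two conditions hold. With probability at least $1-1/n$, it returns a valid clustering or correctly reports that none exists. When one exists, its expected cost is at most $c\cdot\mathrm{OPT}+1/n$.

"With high probability" means with probability $1-n^{-c}$ for a constant $c$ as large as we wish. Costs are $O(n^2)$, so the additive $1/n$ absorbs all failures of such events. We omit these terms below.

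Let $\operatorname{dist}(P,Q)$ count the pairs on which two clusterings differ. With $g$ soft rules,

$$\operatorname{cost}(Q)\le \operatorname{cost}(P)+g\cdot\operatorname{dist}(P,Q).\tag{1}$$

*Definition 2.2:* A body is *acyclic* if each of its conjunctive queries has a join tree. It is *doubly acyclic* if both $B(x,y)$ and $B(x,x)$ are acyclic.

*Example 2.1:* The body `Name(x,a), Sim(a,b), Name(y,b)` is acyclic. It is not doubly acyclic, since identifying $x$ and $y$ closes a triangle. The body `Wrote(p,x), Wrote(p,y)`, used to keep the authors of one paper apart, is doubly acyclic.

### B. Probes

Let $\Gamma(v)$ be the neighborhood of $v$ in the graph of a rule. A *probe* takes a set $S$ and returns all $v$ with $\Gamma(v)\cap S\neq\emptyset$. A *restricted probe* also takes a partition of the references, and considers only edges inside its parts.

*Lemma 2.1:* A probe of an acyclic body, or a restricted probe of a doubly acyclic body, takes time $\tilde O(N)$.

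*Proof.* Add the atom $S(y)$, root the join tree at an atom containing $x$, and make one bottom-up pass of semijoins [8]. Repeat with $x$ and $y$ exchanged. To exclude $x=y$, repeat for every bit of the identifiers, filtering $x$ and $y$ to opposite values of that bit.

For a restricted probe, add a new variable $c$, naming the part, to every atom that contains $x$ or $y$. No table gains tuples. It remains to show that the extended query is acyclic, that is, chordal and conformal [9].

Deleting $c$ gives the hypergraph of $B(x,y)$, and deleting $x,y$ gives that of $B(x,x)$. The closed neighborhood of $c$ contains those of $x$ and $y$. So a chordless cycle through $c$ avoids $x$ and $y$, and any chordless cycle would lie in one of the two acyclic hypergraphs. A clique that lies in neither contains $c$ and one of $x,y$. The rest of that clique is covered by an original atom, and this atom received $c$. ∎

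*Lemma 2.2:* Given $S$, $k$ and a constant $\xi>0$, the following can be computed for all $v$ with high probability, using $\tilde O(k)$ probes and $\tilde O(kn)$ further time:

1. an estimate of $|\Gamma(v)\cap S|$ within a factor $1\pm\xi$;
2. an element of $\Gamma(v)\cap S$, if one exists;
3. the whole set $\Gamma(v)\cap S$, if it has at most $k$ elements.

*Proof.* These are standard sketches; compare [10]. Put $d=|\Gamma(v)\cap S|$. For each $j\le\log_2 n+2$, probe $O(\xi^{-2}\log n)$ samples of $S$ taken at rate $2^{-j}$. Each misses $v$ with probability $(1-2^{-j})^d$. If $d\ge1$, some $j$ has an observed miss frequency in $[0.2,0.8]$, and inverting it gives item 1.

Split each sample by every identifier bit and probe both halves. This detects whether $v$ has exactly one sampled neighbor, and identifies it. Some rate isolates a neighbor with constant probability, which gives item 2. If $d\le k$, then $O(k\log n)$ samples at rate $1/(k+1)$ isolate every neighbor, which gives item 3. ∎

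The algorithm PIVOT scans the vertices in random order. Each vertex that is still unclustered forms a cluster with its unclustered neighbors. Its expected cost for one soft-complete rule is at most three times the unconstrained optimum [3].

*Lemma 2.3:* PIVOT can be run on a soft-complete rule with $\tilde O(1)$ probes and $\tilde O(n)$ further time. Its output $P$ satisfies $\mathbf E\operatorname{dist}(P,O)\le4\operatorname{cost}(O)$ for every fixed clustering $O$.

*Proof.* After $t$ vertices have been scanned, each unclustered vertex has $O((n/t)\log n)$ unclustered neighbors with high probability [11]. So it has $O(\log n)$ of them among the next $t$ vertices. Lemma 2.2 lists these, which lets us double $t$. The bound follows from the triangle inequality through the graph of the rule. ∎

## III. Main Algorithm

In this section there is one entity type and no hard rule. There are $g$ soft rules with positive heads, of which $g_0\ge1$ are soft-complete. Neighbors and degrees refer to the union of their graphs. In cost bounds, $O(\cdot)$ hides only a dependence on $g$.

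Let $A(u,v)$ count the rules whose graph contains $uv$, counting soft-complete rules twice, and put $A(v,v)=0$. Merging $u$ and $v$ lowers the cost by

$$s(u,v)=A(u,v)-g_0 .$$

We have $0\le A\le2g$ and $|s|\le g$. We write $s(v,T)=\sum_{u\in T}s(u,v)$.

The algorithm has four steps.

1. Find *atoms*, which are near-cliques that can safely be kept whole.
2. Divide the references into *layers* of comparable degree.
3. Sample each layer and cluster the sample with an explicit-graph algorithm.
4. Transfer the solution to the layer by small best-response steps.

*Theorem 3.1:* Let SOLVE be an algorithm that is given the $g$ graphs explicitly and returns cost at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1/2$. For every $\varepsilon>0$ there is a $(1+\varepsilon)\alpha$-approximation that uses $\tilde O(1)$ probes and $\tilde O(n)$ further time, apart from calls to SOLVE. It makes $O(\log n)$ calls on each of a family of vertex-disjoint induced subinstances of maximum degree $O(\log n)$.

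Cao et al. [4] approximate explicit correlation clustering within $1.485+\varepsilon$ in time $\tilde O(n)$. (An earlier version of their paper states 1.437; we use the weaker figure.) Together with Lemma 2.1, this gives the following.

*Corollary 3.2:* A program consisting of one soft-complete rule with an acyclic body has a $(1.485+\varepsilon)$-approximation that runs in time $\tilde O(N)$.

The rest of the section proves Theorem 3.1. We may assume that $\varepsilon$ is small.

### A. Atoms

OPT may be tiny compared with the number of edges, so a sampling error proportional to that number is useless. Atoms confine the error to a part of the graph whose size is $O(\mathrm{OPT})$. The idea comes from preclustering [12].

The *defect* of $v\in K$ counts the neighbors of $v$ outside $K$, and the other members of $K$ that some soft-complete rule fails to join to $v$. Call $K$ *$\beta$-tight* if every member has defect at most $\beta|K|$. Put $\beta_0=1/(100g)$.

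*Lemma 3.3:* Given disjoint $\beta_0$-tight sets, any clustering can be repaired in linear time, without raising its cost, so that each such set $K$ lies in one cluster $C$ with $|C\setminus K|\le|K|/2$. In particular, no cluster then contains two of the sets.

*Proof.* Let $k=|K|$ and $v\in K$. For $T\subseteq K\setminus\{v\}$ we have $s(v,T)\ge g_0|T|-k/50$. For $T$ disjoint from $K$ we have $-g_0|T|\le s(v,T)\le-g_0|T|+k/50$. When both ends of a pair move, we credit half of its gain to each.

Suppose that some cluster $C$ has $|C\cap K|\ge2k/3$ and $|C\setminus K|\le k/2$. Move the rest of $K$ into $C$. Each moved vertex gains at least $g_0(2k/3-k/2)-k/20>0$.

Otherwise make $K$ a cluster of its own. A vertex that leaves cluster $C$ gains at least $|K\setminus C|/2+|C\setminus K|-3k/100$. This is positive, because $|K\setminus C|>k/3$ or $|C\setminus K|>k/2$.

One pass over the sets makes all of them whole. A second pass only extracts sets, and establishes the size bound. ∎

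*Lemma 3.4:* With $\tilde O(1)$ probes we can find disjoint $(\beta_0/4)$-tight sets, the atoms, and numbers $\delta(v)\ge|\Gamma(v)|+1$. Members of an atom $K$ have $\delta(v)=2|K|$. The set $U$ of vertices outside atoms satisfies $\mathbf E\,\delta(U)=O(\mathrm{OPT})$, where $\delta(U)=\sum_{v\in U}\delta(v)$.

*Proof.* Compute $P$ by Lemma 2.3. By (1), its expected cost is $O(\mathrm{OPT})$. Let $k_v$ be the size of the cluster of $v$, and let $e_v$ be the defect of $v$ in it. Then $\sum_v e_v\le2\operatorname{cost}(P)$.

Put $\beta=\beta_0/16$. We mark vertices as *good* so that $e_v\le\beta k_v$ implies good, and good implies $e_v\le2\beta k_v$. First reject those whose estimated degree exceeds $4k_v$. For the others, a sample at rate $\min(1,\Theta(\beta^{-2}\log n/k_v))$ contains $O(\log n)$ neighbors. Listing them estimates $e_v$ within $\beta k_v/2$. One sample for each power of two serves all vertices.

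If at most a $\beta$ fraction of a cluster is not good, its good vertices form an atom $K$. Their defects in $K$ are at most $3\beta|K|/(1-\beta)\le\beta_0|K|/4$.

For $v\in U$, let $\delta(v)$ overestimate $|\Gamma(v)|+1\le k_v+e_v$ by a factor of at most two. If $v$ is not good, then $\delta(v)=O(e_v)$. A cluster of size $k$ that yields no atom has total defect at least $\beta^2k^2$, and its good vertices contribute $O(k^2)$ to $\delta(U)$. ∎

### B. Layers

Put $\rho=(4g/\varepsilon)^{1/\varepsilon}$ and draw $\theta$ uniformly from $[0,1)$. The layer of $v$ is $\lfloor\theta+\log_\rho\delta(v)\rfloor$. There are $O(\log n)$ layers, and each atom lies in one. Let $\mathrm{OPT}(W)$ be the optimum of the instance induced on layer $W$. Let $X$ be the cost of splitting all pairs in different layers.

*Lemma 3.5:* $\mathbf E_\theta\big[X+\sum_W\mathrm{OPT}(W)\big]\le\mathrm{OPT}+O(\varepsilon)\,\delta(U)$.

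*Proof.* Repair an optimal clustering by Lemma 3.3, and consider a cluster $C$. Each $v\in C\cap U$ has $s(v,C\setminus\{v\})\ge0$ by optimality, so $|C|\le2g\delta(v)$. Make $v$ a singleton if $\delta(v)>2|C|/\varepsilon$. This costs at most $g|C|=O(\varepsilon\delta(v))$.

All remaining members, including those of an atom, have $\delta$ in $[|C|/(2g),\,2|C|/\varepsilon]$. A layer boundary falls in this range with probability at most $\varepsilon$. In that case we split $C$ by layers. Every pair so split has an end in $U$, so the cost rises by at most $g\,\delta(C\cap U)$. ∎

### C. Sampling a Layer

Fix a layer $W$. Until the end of Sec. III-D, $U$ denotes $U\cap W$. Let $m=|U|$ and $D=\max_W\delta$, so that $Dm\le\rho\,\delta(U)$. Choose a constant $\eta\le1/\rho$ with $\eta\ln(1/\eta)\le\varepsilon/\rho$. Our goal is a clustering of $W$ with

$$\mathbf E\operatorname{cost}\le\alpha\,\mathrm{OPT}(W)+O(\eta\ln(1/\eta)\,Dm).\tag{2}$$

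Put $L=c_0\eta^{-4}\log n$ for a large constant $c_0$, and $p=L/D$. If $p\ge1$, list all edges of the layer and call SOLVE. We always keep the best of $O(\log n)$ calls.

Otherwise let $R$ contain each vertex of $W$ independently with probability $p$. For $v\in U$ and an atom $K$, put $h(v,K)=s(v,K\cap R)/p$. Atoms have between $D/(2\rho)$ and $D$ members. By Chernoff bounds, the following hold with high probability:

- each neighborhood of a vertex of $W$, and each atom, has at most $2L$ members in $R$;
- each $K\cap R$ is nonempty and $\beta_0$-tight in the instance induced on $R$;
- $|h(v,K)-s(v,K)|\le\eta D$ for all $v$ and $K$;
- $|R\cap U|\le2pm$, provided that $m>\eta D$.

List $\Gamma(v)\cap R$ for every $v\in W$ and every rule.

If $m\le\eta D$, add each $v\in U$ to the atom that maximizes $h(v,K)$, or leave it alone if no value is positive. Pairs inside $U$ affect any cost by at most $gm^2\le g\eta Dm$. By Lemma 3.3 the result is within $O(\eta Dm)$ of optimal.

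From now on $m>\eta D$. Call SOLVE on the instance induced on $R$, and repair its answer by Lemma 3.3. Let $Y$ be the result. Each pair is sampled with probability $p^2$, so

$$\mathbf E\operatorname{cost}(Y)\le\alpha p^2\,\mathrm{OPT}(W).\tag{3}$$

### D. From the Sample to the Layer

Two obstacles remain. The clustering $Y$ may overfit the sample. Also, if all vertices join their preferred clusters at once, the newcomers to a cluster may be dissimilar to each other. A uniform sampling bound removes the first obstacle, and small steps remove the second.

*1) Configurations:* We name clusters by the atoms and by $n$ further names, for which $h(v,C)=0$. A *configuration* assigns a mass $x(v,C)\ge0$ to each $v\in U$ and name $C$, subject to

$$\sum_C x(v,C)\le\omega(v):=1+\mathbf 1[v\in R]/p .$$

Write $x(C)=\sum_v x(v,C)$ and $q(x)=\sum_C x(C)^2$. Define the objective and its gradient:

$$F(x)=\sum_{v,C}x(v,C)h(v,C)+\frac12\sum_{u,v,C}x(u,C)x(v,C)A(u,v)-\frac{g_0}2q(x),$$

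$$G_x(v,C)=h(v,C)+\sum_u x(u,C)A(u,v)-g_0\,x(C).$$

The best-response value is $\phi_x(v)=\max(0,\max_C G_x(v,C))$.

We have $\omega(U)\le3m$ and $\omega(\Gamma(v)\cap U)\le3D$. So the first two terms of $F$ are $O(Dm)$ in absolute value, and $\phi_x\le c_1D$ with $c_1=O(1)$.

Let $x_0$ give each $v\in R\cap U$ mass $1/p$ on its cluster in $Y$. Let $Z$ be the clustering of $W$ into atoms and singletons. Then $p^2F(x_0)$ is the saving of $Y$ over the restriction of $Z$ to $R$, minus a diagonal term $g_0|R\cap U|/2$. By (3),

$$\mathbf E F(x_0)\ge\operatorname{cost}(Z)-\alpha\,\mathrm{OPT}(W)-O(\eta Dm).\tag{4}$$

If $F(x_0)<0$, replace $x_0$ by zero. This preserves (4) and ensures that $q(x_0)=O(Dm)$.

*Lemma 3.6:* With high probability, every configuration $x$ satisfies

$$\frac1p\sum_{v\in R\cap U}\phi_x(v)\le\sum_{v\in U}\phi_x(v)+O(\eta Dm).$$

*Proof.* Condition on the samples of the atoms. This fixes $h$ and leaves $R\cap U$ random. Put $\tau=\eta^2D$.

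We define a family $\Psi$ of functions that does not depend on $R\cap U$. Choose nonnegative multiples $\tilde x(u,C)$ of $\tau$ with sum at most $12m$. Choose nonnegative multiples $b(C)$ of $\eta D$ with sum at most $3m$. Let $\psi(v)$ be

$$\max_C\Big(h(v,C)+\sum_u\tilde x(u,C)A(u,v)-g_0\,b(C)\Big),$$

truncated to $[0,c_1D]$. There are $n^{O(m/\tau)}$ such functions, and $m/\tau\ge1$.

By Bernstein's inequality, a fixed $\psi$ violates

$$\frac1p\sum_{R\cap U}\psi\le\sum_U\psi+\eta Dm\tag{5}$$

with probability $\exp(-\Omega(\eta^2pm))=n^{-\Omega(c_0m/\tau)}$. For large $c_0$, therefore, (5) holds for all of $\Psi$ with high probability.

Now fix such a sample and any configuration $x$. Round $x(C)$ down to a multiple of $\eta D$ to obtain $b(C)$. Let the $\tilde x(u,C)/\tau$ be independent Poisson variables with means $x(u,C)/\tau$. For each $v$, bounding a maximum by a Euclidean norm gives

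$$\mathbf E\max_C\Big|\sum_u(\tilde x-x)(u,C)A(u,v)\Big|\le\Big(\tau\sum_{u,C}x(u,C)A(u,v)^2\Big)^{1/2}=O(\eta D).$$

The expected total of $\tilde x$ is at most $3m$. By Markov's inequality, some outcome gives a function $\psi\in\Psi$ with $\sum_v\omega(v)|\psi(v)-\phi_x(v)|=O(\eta Dm)$. Apply (5) to it. ∎

*2) Small steps:* Start from $z=x_0$ and put $\lambda=\eta^2$. Repeat the following $\lceil\lambda^{-1}\ln(1/\eta)\rceil$ times.

1. Estimate all values $G_z(v,C)$ within $\eta D$.
2. For each $v\in U$ whose largest estimate is at least $2\eta D$, set $y(v,C)=1$ for one maximizing $C$. All other entries of $y$ are zero.
3. Replace $z$ by $(1-\lambda)z+\lambda y$.

This is the Frank–Wolfe iteration [13], started at a configuration that is not a fractional clustering of $U$.

In step 1, the values $h$ and $z(C)$ and the contribution of $x_0$ are known exactly. For each earlier $y$, a fresh sample at rate $p$ estimates $\sum_u y(u,C)A(u,v)$ within $\eta D$, for all $v$ and $C$ with high probability. A positive estimate of $G_z(v,C)$ requires a sampled neighbor of $v$ assigned to $C$. So each vertex has $O(\log n)$ candidates, and an iteration takes $\tilde O(1)$ probes and $\tilde O(n)$ time.

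*Lemma 3.7:* Each iteration lowers $F(z)$ by at most $O(\lambda\eta Dm)$.

*Proof.* We first bound $q(y)$. Let $w(C)=z(C)+|C\cap R|/p$ if $C$ is an atom, and $w(C)=z(C)$ otherwise. Write $G_z(v,C)=a(v,C)-g_0w(C)$. Then $0\le a(v,C)=O(D)$ and $\sum_v a(v,C)\le2gD\,w(C)$.

If $v$ chooses $C$, then $G_z(v,C)\ge\eta D$. Hence $w(C)=O(D)$ and $a(v,C)\ge\eta D$. It follows that $O(D/\eta)$ vertices choose $C$, so $q(y)=O(Dm/\eta)$. By convexity the same bound holds for every iterate $z$. Expanding the quadratic $F$ gives

$$F(z+\lambda(y-z))\ge F(z)+\lambda\langle G_z,y-z\rangle-O(\lambda^2Dm/\eta).$$

Step 2 ensures $\langle G_z,y\rangle\ge\sum_U\phi_z-3\eta Dm$. If $\mu$ is the current coefficient of $x_0$ in $z$, then

$$\langle G_z,z\rangle\le(1-\mu)\sum_U\phi_z+\frac\mu p\sum_{R\cap U}\phi_z\le\sum_U\phi_z+O(\eta Dm)$$

by Lemma 3.6. Since $\lambda=\eta^2$, the claim follows. ∎

*3) Rounding:* At the end $\mu\le\eta$. Put $z'=z-\mu x_0$. This lowers $q$ and changes the other terms of $F$ by $O(\eta Dm)$. By Lemma 3.7,

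$$F(z')\ge F(x_0)-O(\eta\ln(1/\eta)\,Dm).$$

Every vertex has total mass at most one in $z'$. Independently assign $v$ to $C$ with probability $z'(v,C)$, and otherwise leave it alone. The diagonal terms of $F$ are nonpositive, and $h$ has error at most $\eta D$. So the expected saving over $Z$ is at least $F(z')-\eta Dm$. With (4), this proves (2).

*Proof of Theorem 3.1.* The error term in (2) is $O(\varepsilon)\,\delta(U\cap W)$, where $U$ again denotes all vertices outside atoms. Sum over the layers and add $X$. By Lemmas 3.5 and 3.4, the expected cost is at most $(1+O(\varepsilon))\alpha\cdot\mathrm{OPT}$. Rescale $\varepsilon$. ∎

## IV. Hard Rules

A hard rule must hold for every pair, including pairs that no sample reveals. We enforce such rules by counting their violations with restricted probes.

Call a program *tractable* if every entity type has a soft-complete rule with an acyclic body, all must-link bodies are acyclic, and all cannot-link bodies are doubly acyclic. Its other soft rules may have cyclic bodies, and may be negative soft-incomplete rules.

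The components of the must-link graph can be found with $\tilde O(1)$ probes. Start from singleton parts. In each round every part tosses a coin, and each tails part merges with an adjacent heads part if there is one, found by Lemma 2.2. The number of unfinished parts falls by a constant factor in expectation.

### A. Pruning a Forest

Consider a rooted forest with $O(n)$ nodes whose leaves are references. Each edge weight is infinite or a polynomially bounded positive integer. Let $H$ be a graph on the leaves whose edges stay within trees, and let $\pi\in\{1,\infty\}$. After a set $J$ of forest edges is deleted, a leaf is *live* if it is still connected to its root. The *value* of $J$ is its weight, plus $\pi$ for each edge of $H$ with two live ends.

*Lemma 4.1:* If the minimum value is finite, it can be approximated within $5/2$ in time $\tilde O(n)$, given $O(\log n)$ rounds of the degree estimates of Lemma 2.2 for $H$.

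*Proof.* Let $\xi=1/20$. Take prices $\lambda_r=(1+\xi)^r\lambda_0$, where $\lambda_0$ is the largest power of $1+\xi$ below $n^{-2}$. In round $r$, every edge of $H$ with two live ends has its price raised to $\lambda_r$. The *load* of a forest edge is the sum, over the leaves below it, of the prices of their incident edges. The degree estimates give all loads within a factor $1\pm\xi$. Delete each forest edge whose estimated load reaches its weight.

Stop at price 1 if $\pi=1$. If $\pi=\infty$, stop once the price exceeds twice every finite weight. No edge of $H$ then has two live ends. Return the topmost deleted edges.

Let $\Sigma$ be the total final price. A load starts at most 1, grows by a factor of at most $1+\xi$ per round, and stops growing on deletion. So it is at most $(1+\xi)/(1-\xi)$ times the weight. Hence every solution has value at least $\Sigma(1-\xi)/(1+\xi)$.

The returned edges have disjoint sets of leaves, and each has weight at most $1+\xi$ times its load. Any edge of $H$ left with two live ends has price $\pi$. Our value is therefore at most $2(1+\xi)\Sigma$. Finally, $2(1+\xi)^2/(1-\xi)<5/2$. ∎

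### B. One Entity Type

*Theorem 4.2:* A tractable program with one entity type, $g$ soft rules and no foreign-key rule has a $(24g+1)$-approximation that runs in time $\tilde O(N)$.

*Proof.* Call the must-link components *units*. A valid clustering exists exactly when no unit contains a cannot-link edge, which restricted probes decide. Let $O$ be an optimal valid clustering.

Compute $P$ by Lemma 2.3. Let each unit independently follow a uniformly random member to its cluster in $P$, and call the result $P'$. Since $O$ keeps units whole, $\mathbf E\operatorname{dist}(P',O)\le\mathbf E\operatorname{dist}(P,O)\le4\,\mathrm{OPT}$.

Build a tree for each cluster $K$ of $P'$. Its root has one child for each unit $I\subseteq K$, joined by an edge of weight $|I||K|$. The references of $I$ hang below that child by infinite edges. Apply Lemma 4.1 with $\pi=\infty$, taking for $H$ the cannot-link edges inside clusters. Make each detached unit a cluster of its own. The result $Q$ is valid, and $\operatorname{dist}(Q,P')$ is at most the deleted weight.

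One solution of the forest problem keeps only the largest part into which $O$ divides each $K$. If that part has size $k$, the solution pays $|K|(|K|-k)$ in $K$. This is at most twice the number of pairs of $K$ that $O$ splits. So $\operatorname{dist}(Q,P')\le5\operatorname{dist}(P',O)$, and $\mathbf E\operatorname{dist}(Q,O)\le24\,\mathrm{OPT}$. Apply (1). ∎

### C. Several Entity Types

Hard rules between entity types can simulate edge weights, so a constant factor is not expected [1, Sec. V-A]. We use the following result of Räcke, Shah and Täubig [14], with the running time of Peng [15].

Given a connected graph with polynomially bounded integer weights, one can compute in near-linear time, with high probability, a weighted tree of depth $O(\log n)$ whose leaves are the vertices. For every vertex set $S$, the cheapest tree cut separating $S$ from the other leaves weighs between $1$ and $O(\log^4n)$ times the graph cut of $S$.

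*Theorem 4.3:* A tractable program whose foreign-key rules form no directed cycle of entity types has an $O(\log^5n)$-approximation that runs in time $\tilde O(N)$.

*Proof.* For each type $i$, compute $P_i$ by Lemma 2.3. In each cluster $K$, join a uniformly random center to the other members by *star edges* of weight $|K|$. Any clustering splits at most as many pairs of $K$ as the weight of the star edges it splits. For a fixed clustering, that weight has expectation twice the number of split pairs.

Map the star edges, and a spanning forest of each must-link graph, along every path of foreign keys, including the empty path. There are $O(1)$ paths. In type $j$, the images of the must-links define units. The input is feasible exactly when no unit contains a cannot-link edge.

For a partition $S$ of type $j$, let $\operatorname{val}_j(S)$ be the weight of the mapped star edges that $S$ splits, plus the number of pairs that $S$ merges and $P_j$ does not. An optimal clustering $(O_j)$ obeys the foreign keys. If it splits the image of an edge, it therefore splits the edge itself. So

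$$\mathbf E\sum_j\operatorname{val}_j(O_j)=O\Big(\mathbf E\sum_j\operatorname{dist}(P_j,O_j)\Big)=O(\mathrm{OPT}).$$

Fix $j$. Contract the units in the graph of mapped star edges, and build the tree above for each component. Hang the references below their units by infinite edges. Let $J^*$ be the union of the cheapest tree cuts around the clusters of $O_j$. It has weight $O(\log^4n)\operatorname{val}_j(O_j)$, and the partition it induces refines $O_j$.

For each depth, apply Lemma 4.1 twice to the subtrees rooted at that depth. First let $H$ consist of the cannot-link edges inside subtrees, with $\pi=\infty$. Then let $H$ consist of the pairs inside subtrees that $P_j$ separates, with $\pi=1$. Degrees in the second graph are obtained by counting. In each run, $J^*$ gives a solution of value $O(\log^4n)\operatorname{val}_j(O_j)$.

Delete all returned edges, and let $S_j$ be the induced partition. A pair merged by $S_j$ has two live ends in both runs at the depth of its lowest common ancestor. The split star edges weigh at most as much as the deleted tree edges. So $S_j$ obeys the cannot-links, and $\operatorname{val}_j(S_j)=O(\log^5n)\operatorname{val}_j(O_j)$.

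Finally, merge two references of type $i$ if their images along every foreign-key path are merged by the corresponding $S_j$. The resulting clustering $(Q_i)$ obeys all hard rules, and $\sum_i\operatorname{dist}(Q_i,P_i)\le\sum_j\operatorname{val}_j(S_j)$. The triangle inequality and (1) complete the proof. ∎

## V. Discussion

### A. Which Programs Can Be Run in Near-Linear Time?

Consider programs with one entity type, no foreign-key rule, exactly one soft-complete rule and at least one must-link rule. Call such a program *simple* if every body is one connected conjunctive query without constants, and no input table occurs twice in the program.

We use the standard hypothesis that no cyclic self-join-free Boolean conjunctive query can be decided in randomized time $\tilde O(N)$. It follows from the triangle and hyperclique hypotheses [16].

*Theorem 5.1:* A tractable simple program has a constant-factor approximation in time $\tilde O(N)$. Under the hypothesis above, no other simple program has an approximation with any finite factor in that time.

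*Proof.* The first claim is Theorem 4.2. For the second, we decide a cyclic query using the approximation algorithm. Since there are no self-joins, we can give $x$ and $y$ disjoint domains, whose union is the set of references. Tables not mentioned below are empty.

A connected body can define any given relation $E$ between the two domains with $O(|E|)$ tuples. For each $(a,b)\in E$, instantiate the body with $x=a$, $y=b$ and every other variable equal to the pair $(a,b)$. A shortest connection from $x$ to $y$ in the body ensures that no other pair is produced.

There are four ways for a program to fail to be tractable.

- *A must-link body is cyclic.* If its query is false, the all-singleton clustering is the only one of cost zero. If the query is true, that clustering is invalid.
- *A cannot-link body is cyclic.* Let a must-link rule define a spanning tree of the references. The instance is infeasible exactly when the query is true.
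- *A cannot-link body has $B(x,x)$ cyclic.* Take a database for $B(x,x)$ and write a fresh copy $a'$ for each value $a$ in the columns of $y$. Must-link each $a$ with $a'$. The instance is infeasible exactly when $B(a,a)$ holds for some $a$ in the original database.
- *The soft-complete body is cyclic.* Subsample the two domains at all pairs of rates $2^{-i},2^{-j}$. If the query is false, every resulting graph is empty. If it is true, then with constant probability some $i$ retains exactly one non-isolated value of $x$, and some $j$ retains exactly one of its neighbors. The graph is then a single edge. Both the empty graph and the single edge have $\mathrm{OPT}=0$, so the output distinguishes them. Repetition makes the error small. ∎

### B. The Cost Is Harder than the Clustering

*Proposition 5.2:* Consider the single rule `R*(x,y) <-> Key(x,k), Key(y,k)`. Under the Strong Exponential Time Hypothesis, deciding whether $\mathrm{OPT}=0$ requires time $N^{2-o(1)}$.

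*Proof.* Given two families of $n$ subsets of a polylogarithmic universe, deciding whether some set of the first is disjoint from some set of the second requires time $n^{2-o(1)}$ [17]. Make each set a reference whose keys are its elements. Give each family one new common key, and add a reference holding both new keys. The graph is connected, so $\mathrm{OPT}=0$ exactly when it is a clique. This holds exactly when there is no disjoint pair. ∎

Thus Corollary 3.2 finds a good clustering faster than the optimal cost can be estimated within any factor.

### C. Scope

Theorem 3.1 uses only probes, so it applies beyond acyclic conjunctive queries. For graph powers and fixed regular path queries, a probe reduces to graph search and takes near-linear time.

The hidden constants in that theorem are exponential in $\varepsilon^{-1}\log(1/\varepsilon)$. We have not proved a $(1+\varepsilon)$-loss reduction for hard rules or negative soft rules. We also do not treat negation in bodies, recursion through clustering relations, or dependencies between clusterings other than foreign keys.

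## VI. Related Work

Dedupalog and its cost model are due to Arasu, Ré and Suciu [1]. Their implementation leaves dissimilar pairs implicit and stores similar pairs. Here both are implicit. Clustering without computing a join has been studied for $k$-means [18], where the result tuples are points. In our setting they are edges, and the projection in the body removes repeated edges.

Sublinear-time correlation clustering was developed in [5], [6], [4], assuming query access to an explicit graph. Better polynomial-time ratios are known, such as that of [19]. Theorem 3.1 transfers these too, at the price of the running time of SOLVE on the samples. The closest reduction is that of Assadi, Khanna and Putterman [7], which preserves any polynomial-time ratio through linear sketches of the graph. It needs linear measurements of the adjacency matrix, whereas we use only Boolean matrix–vector products. The proof of Proposition 5.2 shows that even the exact number of edges is expensive in our setting.

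Several ingredients have earlier sources. Atoms follow the preclustering of Cohen-Addad, Lee, Li and Newman [12] and its later simplifications. Lemma 3.6 uses the double-sampling idea from dense optimization [20]. Bhaskara, Daruki and Venkatasubramanian [21] use vertex sampling to estimate maximum cuts and maximum agreement. The transfer in Sec. III-D is inspired by the greedy algorithm of Mathieu and Schudy [22]. Our contribution is to lift an arbitrary solution of a sparse sample, with unboundedly many clusters, at an error relative to the minimum *disagreement*.

For explicit graphs with must-link and cannot-link pairs, constants much smaller than that of Theorem 4.2 are known [23], [24]. Those algorithms are given the constrained pairs. Lemma 4.1 adapts parallel primal-dual vertex cover [25], and Lemma 2.1 uses the extension of a query along functional dependencies [26].

## VII. Conclusion

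For one entity type and positive soft rules with acyclic bodies, deduplication from the database is essentially as easy as deduplication from an explicit sparse graph. Hard rules can also be enforced in near-linear time under acyclicity conditions, which for simple programs are necessary under standard hypotheses. It remains open whether the best explicit-graph ratios for hard rules can be attained in that time.

## References

[1] A. Arasu, C. Ré, and D. Suciu, "Large-scale deduplication with constraints using Dedupalog," in *ICDE*, 2009.

[2] N. Bansal, A. Blum, and S. Chawla, "Correlation clustering," *Machine Learning*, vol. 56, 2004.

[3] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, 2008.

[4] N. Cao et al., "Solving the correlation cluster LP in sublinear time," in *STOC*, 2025; arXiv:2503.20883.

[5] S. Assadi and C. Wang, "Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions," in *ITCS*, 2022.

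[6] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, and H. Zhang, "Combinatorial correlation clustering," in *STOC*, 2024.

[7] S. Assadi, S. Khanna, and A. Putterman, "Correlation clustering and (de)sparsification: Graph sketches can match classical algorithms," in *STOC*, 2025.

[8] M. Yannakakis, "Algorithms for acyclic database schemes," in *VLDB*, 1981.

[9] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, "On the desirability of acyclic database schemes," *J. ACM*, vol. 30, 1983.

[10] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[11] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, and A. Wirth, "Correlation clustering in data streams," in *ICML*, 2015.

[12] V. Cohen-Addad, E. Lee, S. Li, and A. Newman, "Handling correlated rounding error via preclustering: A 1.73-approximation for correlation clustering," in *FOCS*, 2023.

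[13] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[14] H. Räcke, C. Shah, and H. Täubig, "Computing cut-based hierarchical decompositions in almost linear time," in *SODA*, 2014.

[15] R. Peng, "Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time," in *SODA*, 2016.

[16] J. Brault-Baron, "De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre," Ph.D. thesis, Université de Caen, 2013.

[17] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.

[18] B. Moseley, K. Pruhs, A. Samadian, and Y. Wang, "Relational algorithms for k-means clustering," in *ICALP*, 2021.

[19] D. García-Soriano and A. Schohn, "Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering," arXiv:2607.27829, 2026.

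[20] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, vol. 67, 2003.

[21] A. Bhaskara, S. Daruki, and S. Venkatasubramanian, "Sublinear algorithms for MAXCUT and correlation clustering," in *ICALP*, 2018.

[22] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: Go greedy," in *SODA*, 2008.

[23] A. van Zuylen and D. P. Williamson, "Deterministic pivoting algorithms for constrained ranking and clustering problems," *Math. Oper. Res.*, vol. 34, 2009.

[24] Y. Cao and Y. Xu, "Optimal approximation for constrained correlation clustering via repulsion," arXiv:2611.04784, 2026.

[25] S. Khuller, U. Vishkin, and N. Young, "A primal-dual parallel approximation technique applied to weighted set and vertex covers," *J. Algorithms*, vol. 17, 1994.

[26] N. Carmeli and M. Kröll, "Enumeration complexity of conjunctive queries with functional dependencies," in *ICDT*, 2018.
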